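\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sw}{\mathcal{S}_w}
\newcommand{\Ms}{\mathcal{M}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{A Short Proof of the MIMO Square-Root Law for Secret Codebooks,
with the Corrected Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
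\maketitle

\begin{abstract}
Abdelaziz and Koksal stated a square-root law for covert communication over
the MIMO AWGN channel, for a transmitter who shares a secret codebook with the
receiver and knows only a spectral-norm bound on the adversary's channel. We
give a short, self-contained proof of this law with its exact constant. One
correction is needed: the factor $\xi$ in their upper bound, said to tend to
$1$ as the detection level $\delta$ tends to $0$, can never be smaller than
$\sqrt2$. We find its best possible limit. The proof covers all antenna numbers
in their model, where the codebook is drawn i.i.d.\ from an arbitrary law and
covertness is measured by $\D(\text{silence}\,\|\,\text{transmission})$. The
converse bounds one Laplace transform of the received energy from above and
from below, and uses no mutual information. The same constant holds for
arbitrary codes with a shared secret if the adversary has at least as many
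antennas as the main channel has nonzero eigenmodes, or if the arguments of the
relative entropy are exchanged. For arbitrary codes in the remaining case, it
holds up to a finite factor that tends to $1$ as $\delta\to0$.
\end{abstract}

\section{Introduction}
Encryption hides the content of a message. Communication with low probability
of detection (LPD) must also hide that a message was sent. On the scalar AWGN
channel this limits $n$ channel uses to the order of $\sqrt n$ bits
\cite{bash}, a fact known as the square-root law.

Suppose now that the transmitter (Alice), the receiver (Bob) and the adversary
(Willie) all have antenna arrays. Alice knows her channel to Bob and shares a
secret codebook with him. About Willie's channel matrix she knows only its size
and a bound on its spectral norm. Abdelaziz and Koksal \cite[Thm.~3]{ak} stated
the square-root law for this setting. Let $b_1,\dots,b_N$ be Bob's normalized
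eigenmode gains, and let $M$ be the largest rank that Willie's channel can
have. Their theorem says that about $L\sqrt{2n\delta^2}$ nats can be sent at
detection level $\delta$, where
\begin{equation}\label{eq:printed}
\frac{1}{\sqrt M}\sum_{i=1}^N b_i\;\le\;L\;\le\;\frac{\xi}{\sqrt M}\sum_{i=1}^N b_i ,
\end{equation}
and it gives corresponding bounds at finite $n$ on the best Gaussian rate
$C_{pd}(\delta)$. It also asserts that $\xi\to1$ as $\delta\to0$. That last
assertion is false, already with one antenna at each node
(Example~\ref{ex:scalar}). We prove the theorem with the correct limit of
$\xi$, by showing that
\[
L=\sqrt2\,\Gamma,\qquad
\Gamma=\max\Big\{\sum_i b_iq_i:\ q\ge0,\ \text{any $M$ or fewer of the $q_i^2$
sum to at most }1\Big\}.
\]
Table~\ref{tab} lists the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{Results (shared secret; Willie's channel has bounded spectral norm)}
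\label{tab}
\begin{tabular}{|l|l|l|l|l|}
\hline
Result & Codes & LPD metric & Dimensions & Constant\\ \hline
Theorem~\ref{thm:main} & i.i.d., as in \cite{ak} & $\D(\PP_0\|\PP_1)$ & all $M,N$ & $\sqrt2\,\Gamma$\\
Theorem~\ref{thm:gen}(a) & arbitrary & $\D(\PP_0^n\|\PP_1^n)$ & $M\ge N$ & $\sqrt2\,\Gamma$\\
Theorem~\ref{thm:gen}(b) & arbitrary & $\D(\PP_0^n\|\PP_1^n)$ & $M<N$ & finite; tends to $\sqrt2\,\Gamma$ as $\delta\to0$\\
Theorem~\ref{thm:gen}(c) & arbitrary & $\D(\PP_1^n\|\PP_0^n)$ & all $M,N$ & $\sqrt2\,\Gamma$\\ \hline
\end{tabular}
\end{table}

This paper makes three contributions.
\begin{itemize}
\item We give a direct converse. Covertness bounds the Laplace transform of
Bob's received energy from below, and reliability bounds it from above.
Comparing the two bounds gives the constant. No step identifies an optimal
input law or a worst channel for Willie.
\item We obtain the exact constant in the model of \cite{ak}. This includes the
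case $M<N$, where the scaling $N\sqrt{n/M}$ announced there exceeds
$\sqrt{Nn}$.
\item We extend the result, by the same argument, to codes that are not i.i.d.\
and to the other order of the relative entropy, as specified in
Table~\ref{tab}.
\end{itemize}

\textbf{Related Work.} The scalar AWGN constant is due to Wang, Wornell and
Zheng \cite{wwz}; see also Bloch \cite{bloch}. The argument in \cite{ak} passes
through a single-letter formula, optimality of Gaussian inputs, a saddle point
and a power allocation. Yan \emph{et al.}\ \cite{yan} later showed that
Gaussian inputs are not exactly optimal under $\D(\PP_0\|\PP_1)$, so a converse
for that metric cannot assume them.

The closest later treatment is that of Bendary, Abdelaziz and Koksal
\cite{bak}. They change the metric to $\D(\PP_1\|\PP_0)$, and note that for the
original metric they obtain only achievability of their expression. Their
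constant already has the factor $\sqrt2$. Their proof combines Fano's
inequality, single-letterization, Gaussian optimality and the generalized
singular value decomposition (GSVD). For an unknown Willie channel, whose worst
case is isotropic in their model, it adds a quantization to discrete compound
channels. Wang and Bloch \cite{wb} find the constant under total variation,
using the GSVD, the Berry--Esseen theorem, a low-power subcode and Fano's
inequality; they also bound the key length. Liu, Wang and Zhou \cite{lwz} find
the second-order term under $\D(\PP_1\|\PP_0)$ for known channels. Both
\cite{wb} and \cite{lwz} work with channel matrices of full column rank, and
both contain the Euclidean norm to which $\Gamma$ reduces when $M\ge N$. Our
proof uses none of the tools just listed. We do not know of an earlier
determination of the constant for $M<N$.

Several ideas are borrowed. Playing an energy detector at Willie against Bob's
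need for energy is the plan of the converse in \cite{bash}, and the detector is
weighted by Bob's gains in \cite{wb}. A Laplace transform of the detector
appears in the block-fading converse of \cite{rgt}. Our use of Jensen's
inequality is the Donsker--Varadhan bound \cite{dv}, which Qi and Koch
\cite{qk} apply to $\D(\PP_0\|\PP_1)$ on scalar Rayleigh-fading channels.
Lemma~\ref{lem:bob} is a standard change-of-measure bound on the energy per nat
(compare \cite{ppv}). The decoder is Shannon's threshold decoder
\cite{shannon}, with silence as the reference law as in \cite{bloch}. Finally,
$\Gamma$ is the $k$-support norm of Argyriou, Foygel and Srebro \cite{afs},
with $k=\min\{M,N\}$. We prove everything that we use from these sources.

\section{System Model and Problem Statement}
Logarithms are natural, $\dagger$ is the conjugate transpose, and
$\mathcal{CN}$ denotes a circularly symmetric complex Gaussian law.

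\subsection{Communication Model}
Alice, Bob and Willie have $N_a$, $N_b$ and $N_w$ antennas. In each channel use
Bob and Willie receive
\[
\by=\bH_b\bx+\be_b,\qquad \bz=\bH_w\bx+\be_w .
\]
The noises have laws $\mathcal{CN}(0,\sigma_b^2\bI)$ and
$\mathcal{CN}(0,\sigma_w^2\bI)$, and are independent of each other, of the
input and across time. The power constraint is $\E\|\bx\|^2\le P$, with $P>0$.
The matrix $\bH_b\neq0$ is known to all. The matrix $\bH_w$ is fixed, and Alice
knows only that it belongs to
\[
\Sw=\{\bH_w\in\mathbb C^{N_w\times N_a}:\ \|\bH_w\|_{op}^2\le\gamma_w\}.
\]
She must therefore be covert against every member of $\Sw$. Put
$M=\min\{N_a,N_w\}$, and let $\lambda_1\ge\dots\ge\lambda_N>0$ be the nonzero
eigenvalues of $\bW_b=\bH_b^\dagger\bH_b$. (In \cite{ak},
$N=\min\{N_a,N_b\}$. Zero eigenvalues do not contribute to the bounds.) Define
\[
b_i=\frac{\sigma_w^2\lambda_i}{\sigma_b^2\gamma_w},\qquad
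B=\sum_{i=1}^Nb_i,\qquad P'=\frac{\gamma_wP}{\sigma_w^2}.
\]

Multiply $\bx,\by,\bz$ by $\sqrt{\gamma_w}/\sigma_w$, $1/\sigma_b$,
$1/\sigma_w$, and write $\bx$ and $\by$ in singular-vector bases of $\bH_b$.
Since $\Sw$ is invariant under rotations, we may assume from now on that
\[
\sigma_b=\sigma_w=\gamma_w=1,\qquad
\bH_b\bx=(\sqrt{b_1}\,x_1,\dots,\sqrt{b_N}\,x_N,0,\dots,0),
\]
with power limit $P'$. For $S\subseteq\{1,\dots,N\}$ with $|S|\le M$, let
$\bH_S\in\Sw$ be the matrix that copies the coordinates $x_i$, $i\in S$, to
separate antennas of Willie and has all other rows zero. We index these
antennas by $i\in S$.

\subsection{Problem Statement}
We use the definitions of \cite{ak}. Alice chooses any law $f_n$ on
$\mathbb C^{N_a}$ that meets the power constraint. She draws one codeword of
length $n$ for each message in a set $\Ms$, with all letters i.i.d.\ according
to $f_n$. Bob knows the codebook and Willie does not. The message is uniform.
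Let $\PP_0$ and $\PP_1$ be the laws of one observation of Willie under silence
and under transmission. For a given $\delta>0$, the LPD constraint is
\begin{equation}\label{eq:lpd}
\D(\PP_0\|\PP_1)\le\frac{2\delta^2}{n}=\frac{r^2}{2}
\quad\text{for all }\bH_w\in\Sw,\qquad\text{where } r=\frac{2\delta}{\sqrt n}.
\end{equation}
Let $K_n(\delta,\epsilon)$ be the supremum of $\log|\Ms|$ over such codes with
average error probability at most $\epsilon$. The quantities of interest are
\[
L=\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}
\frac{K_n(\delta,\epsilon)}{\sqrt{2n\delta^2}},\qquad
C_{pd}(\delta)=\max_{\bQ}\ \log\det(\bI+\bW_b\bQ).
\]
The maximum is over all $\bQ\succeq0$ with $\tr\bQ\le P'$ for which
$f_n=\mathcal{CN}(0,\bQ)$ satisfies \eqref{eq:lpd}.

For such a Gaussian input, let $\mu_j$ be the eigenvalues of
$\bH_w\bQ\bH_w^\dagger$. In the corresponding eigenbasis, Willie's coordinates
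are independent, with variances $1$ under $\PP_0$ and $1+\mu_j$ under $\PP_1$.
Hence
\begin{equation}\label{eq:gauss}
\D(\PP_0\|\PP_1)=\sum_jg(\mu_j),\qquad
g(\mu)=\log(1+\mu)-\frac{\mu}{1+\mu}=\int_0^\mu\frac{s\,ds}{(1+s)^2},
\end{equation}
and the integral shows that
\begin{equation}\label{eq:g}
\frac{\mu^2}{2(1+\mu)^2}\le g(\mu)\le\frac{\mu^2}{2}.
\end{equation}
Our results are expressed through
\[
\K=\Big\{q\in[0,\infty)^N:\ \sum_{i\in S}q_i^2\le1\text{ whenever }|S|\le M\Big\},
\qquad \Gamma=\max_{q\in\K}\sum_{i=1}^Nb_iq_i .
\]
The choice $q_i=1/\sqrt M$ shows that $\Gamma\ge B/\sqrt M$.

\section{Motivating Examples}
\begin{example}[The limit of $\xi$ is not $1$]\label{ex:scalar}
Let $N_a=N_b=N_w=1$. By \eqref{eq:g}, the input variance $r$ satisfies
\eqref{eq:lpd}. So $C_{pd}(\delta)\ge\log(1+2\delta b_1/\sqrt n)$ as soon as
$r\le P'$. The upper bound in \cite[Thm.~3]{ak} is
$\log(1+\sqrt2\,\xi\delta b_1/\sqrt n)$. It therefore requires $\xi\ge\sqrt2$
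for every $\delta$.
\end{example}

\begin{example}[Many antennas at Willie]\label{ex:many}
If $M\ge N$, then $\K$ is the nonnegative part of the unit ball, and
$\Gamma=(\sum_ib_i^2)^{1/2}$.
\end{example}

\begin{example}[Few antennas at Willie]\label{ex:few}
Suppose that $b_1\le B/M$. The weights $Mb_i/B$ then lie in $[0,1]$ and sum to
$M$. For $q\in\K$, the sum $\sum_i(Mb_i/B)q_i$ is thus at most the sum of the
$M$ largest $q_i$, which is at most $\sqrt M$. Hence $\Gamma=B/\sqrt M$, the
expression in \eqref{eq:printed}.
\end{example}

\section{The Square-Root Law with a Secret Codebook}
\subsection{Two Bounds on the Received Energy}
For inputs $\bx_1,\dots,\bx_m$, the energy in mode $i$ and the energy reaching
Bob are
\[
\En_i=\sum_{t=1}^m|x_{t,i}|^2,\qquad \En=\sum_{i=1}^Nb_i\En_i .
\]
Write $\PP_0^m$ and $\PP_1^m$ for the joint laws of Willie's $m$ observations,
and put
\[
\rho=\frac{r}{1+r},\qquad c=\frac{M}{b_N}.
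\]
The first lemma says that covertness forces the energy to be small with some
probability. Theorem~\ref{thm:main} needs only the case $m=1$.

\begin{lemma}\label{lem:willie}
Let $\bx_1,\dots,\bx_m$ have any joint law such that
$\D(\PP_0^m\|\PP_1^m)\le mr^2/2$ for all $\bH_w\in\Sw$. For every Euclidean
unit vector $a\in[0,\infty)^N$ with at most $M$ nonzero entries,
\begin{equation}\label{eq:w1}
\E\,e^{-\rho\sum_ia_i\En_i}\ge e^{-mr^2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:w2}
\E\,e^{-c\rho\En}\ge1-c\,\Gamma mr^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $S$ be the support of $a$. Take $\bH_w=\bH_S$ and
$T=r\sum_t\sum_{i\in S}a_i|z_{t,i}|^2$. Willie's two densities $p_0,p_1$ are
positive, so Jensen's inequality gives
\[
\E_1e^{-T}=\E_0\,e^{-T-\log(p_0/p_1)}\ge e^{-mr\sum_ia_i-mr^2/2}.
\]
For $v\in\mathbb C$, $\nu\sim\mathcal{CN}(0,1)$ and $0\le s\le r$, completing
the square gives
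\[
\E\,e^{-s|v+\nu|^2}=\frac{e^{-s|v|^2/(1+s)}}{1+s}
\le e^{-s+s^2/2}\,e^{-s|v|^2/(1+r)} .
\]
Condition on the inputs and apply this to each $z_{t,i}$, with $s=ra_i$. Then
\[
\E_1e^{-T}\le e^{-mr\sum_ia_i+mr^2/2}\;\E\,e^{-\rho\sum_ia_i\En_i}.
\]
The two bounds on $\E_1e^{-T}$ give \eqref{eq:w1}.

Now let $w_i=1-e^{-M\rho\En_i}\in[0,1)$. Since $\sum_ia_i/M\le1$, the weighted
AM--GM inequality gives
\[
e^{-\rho\sum_ia_i\En_i}=\prod_i(1-w_i)^{a_i/M}\le1-\frac1M\sum_ia_iw_i .
\]
Together with \eqref{eq:w1}, this yields $\sum_ia_i\E w_i\le Mmr^2$. Maximizing
over $a$ shows that the vector $q_i=\E w_i/(Mmr^2)$ lies in $\K$. Since
$b_i/b_N\ge1$, Bernoulli's inequality and the bound
$\prod_iy_i\ge1-\sum_i(1-y_i)$ for $y_i\in[0,1]$ give
\[
e^{-c\rho\En}=\prod_i(1-w_i)^{b_i/b_N}\ge1-\frac1{b_N}\sum_ib_iw_i .
\]
Take expectations and use $\sum_ib_iq_i\le\Gamma$ to obtain \eqref{eq:w2}.
\end{proof}

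The second lemma says that Bob needs about one unit of energy per nat. Stack
his $n$ observations as $\by=\bu+\be$, where $\bu=(\bH_b\bx_t)_{t\le n}$, so
that $\|\bu\|^2=\En$. Given $\bu$, the density of $\by$ with respect to the
noise law $\Phi$ is $e^{\ell(\bu,\by)}$, where
\[
\ell(\bu,\by)=2\re(\bu^\dagger\by)-\|\bu\|^2 .
\]
Given $\bu$, the variable $\ell(\bu,\bu+\be)=\En+2\re(\bu^\dagger\be)$ has mean
$\En$ and variance $2\En$.

\begin{lemma}\label{lem:bob}
Consider any code with a uniform message in $\Ms$, shared randomness
independent of the message, and average error probability at most $\epsilon$.
For $0\le A<\tau$,
\[
\Pr(\En\le A)\le\epsilon+\frac{e^\tau}{|\Ms|}+\frac{2A}{(\tau-A)^2}.
\]
\end{lemma}

\begin{proof}
Condition on the shared randomness, the message $J$ and $\bu$. The probability
that $\by$ lies in the decoding region $R_J$ and $\ell(\bu,\by)\le\tau$ is at
most $e^\tau\Phi(R_J)$. The regions are disjoint and $J$ is uniform, so this
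bound has mean at most $e^\tau/|\Ms|$. When $\En\le A$, Chebyshev's inequality
bounds the conditional probability of $\ell(\bu,\by)>\tau$ by $2A/(\tau-A)^2$.
The only other possibility is a decoding error.
\end{proof}

\subsection{Evaluation of $L$ and $C_{pd}(\delta)$}
\begin{theorem}[Square-root law]\label{thm:main}
In the model of Section~II, for all $N_a,N_b,N_w$ and all $\delta>0$,
\[
L=\sqrt2\,\Gamma .
\]
Moreover, if $r=2\delta/\sqrt n<1$, then for every $q\in\K$ with
$r\sum_iq_i\le P'$,
\begin{equation}\label{eq:cpd}
\sum_{i=1}^N\log(1+rb_iq_i)\le C_{pd}(\delta)\le\frac{r\,\Gamma}{1-r}.
\end{equation}
\end{theorem}
\begin{proof}
Appendix~\ref{app:main} contains both directions.
\end{proof}

If all gains equal $b$, Examples~\ref{ex:many} and~\ref{ex:few} show that Alice
can send, to first order, $2\delta bN\sqrt{n/\min\{M,N\}}$ nats. The scaling
$N\sqrt{n/M}$ is thus exact for $M\le N$, and further antennas do not help
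Willie. The next corollary puts the result in the form of \cite[Thm.~3]{ak}.

\begin{cor}\label{cor}
Let $\xi_0=\sqrt{2M}\,\Gamma/B$ and $\xi=\xi_0e^{4\delta(1+\Gamma)}$. Then
\eqref{eq:printed} holds. If $n$ is large enough that $r\le1/2$ and
$rN/\sqrt{2M}\le P'$, then also
\[
\sum_{i=1}^N\log\Big(1+\frac{\sqrt2\,\delta b_i}{\sqrt{nM}}\Big)
\le C_{pd}(\delta)\le
\sum_{i=1}^N\log\Big(1+\frac{\sqrt2\,\xi\delta b_i}{\sqrt{nM}}\Big).
\]
As $\delta\to0$ we have $\xi\to\xi_0\ge\sqrt2$, and \eqref{eq:printed} fails
for every $\xi<\xi_0$.
\end{cor}
\begin{proof}
The statements about \eqref{eq:printed} follow from $L=\xi_0B/\sqrt M$ and
$\Gamma\ge B/\sqrt M$. For the lower bound on $C_{pd}$, take $q_i=1/\sqrt{2M}$
in \eqref{eq:cpd}. For the upper bound, write $r\Gamma/(1-r)=\sum_is_i$ with
$s_i=r\Gamma b_i/((1-r)B)$. Now use $s_i\le\log(1+s_ie^{s_i})$, together with
$s_i\le4\delta\Gamma$ and $1/(1-r)\le1+2r\le e^{4\delta}$.
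\end{proof}

For small $\delta$ the two conditions on $n$ hold for every $n\ge1$. Some
condition on the power is necessary, although \cite{ak} states none, because
$C_{pd}(\delta)\to0$ as $P\to0$.

\section{Arbitrary Codes}
This section is not needed for Theorem~\ref{thm:main}. We now allow any code
with shared secret randomness independent of the message and with
$\E\sum_t\|\bx_t\|^2\le nP'$. Define $L_{01}$ as $L$ was defined, but for these
codes and under the constraint $\D(\PP_0^n\|\PP_1^n)\le2\delta^2$ for all
$\bH_w\in\Sw$. Define $L_{10}$ in the same way with $\D(\PP_1^n\|\PP_0^n)$.

\begin{theorem}\label{thm:gen}
Let $\delta>0$.
\begin{enumerate}
\item[(a)] If $M\ge N$, then $L_{01}=\sqrt2\,\Gamma$.
\item[(b)] If $M<N$, then $\sqrt2\,\Gamma\le L_{01}<\infty$. If in addition
$\theta=4c\Gamma\delta^2<1$, then
$L_{01}\le\sqrt2\,\Gamma\cdot\frac1\theta\log\frac1{1-\theta}$. In particular,
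$L_{01}\to\sqrt2\,\Gamma$ as $\delta\to0$.
\item[(c)] For all $M$ and $N$, $L_{10}=\sqrt2\,\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix~\ref{app:gen} treats the three cases.
\end{proof}

\section{Discussion}
\textbf{Why a Laplace transform.} The metric $\D(\PP_0\|\PP_1)$ does not
control mean energy. An input that is nonzero with probability $p$ has
divergence at most $-\log(1-p)$, whatever its amplitude. Such rare bursts
barely affect $\E e^{-c\rho\En}$. This quantity also factors over independent
letters, and it controls the lower tail of $\En$, which is what matters to Bob.

\textbf{The optimal covariance.} Our proof does not need the maximizer in
$C_{pd}(\delta)$, which is the subject of \cite[Thm.~2]{ak}. Its form is easy
to recover. Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $\bQ$. By the
eigenvalue comparison in Appendix~\ref{app:main}, Willie's divergence is at
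most $\sum_{i\le M}g(p_i)$, with equality when he observes the $M$ leading
eigendirections. So feasibility depends only on the $p_i$. Fiedler's inequality
\cite{fiedler} states that $\det(\mathbf A+\bQ)\le\prod_i(\alpha_i+p_i)$ for
$\mathbf A\succeq0$ with eigenvalues $\alpha_1\le\alpha_2\le\cdots$. Taking
$\mathbf A=(\bW_b+s\bI)^{-1}$ and letting $s\downarrow0$ gives
$\det(\bI+\bW_b\bQ)\le\prod_{i\le N}(1+b_ip_i)$. Hence some maximizer is
diagonal in Bob's eigenbasis, with $p_i=0$ for $i>N$. For $M\ge N$, the
Lagrange condition on the modes with $p_i>0$ is
$b_i/(1+b_ip_i)=\lambda+\eta\,p_i/(1+p_i)^2$, with $\lambda,\eta\ge0$. This is
the allocation rule of \cite{ak} in our normalization.

\textbf{Scope.} We do not determine $L_{01}$ at fixed $\delta$ when $M<N$, and
we do not bound the length of the secret. We make no claim about the results of
\cite{ak} on massive MIMO or on communication without a secret.

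\section{Summary and Conclusions}
With a secret i.i.d.\ codebook and a spectral-norm bound on Willie's channel,
the MIMO square-root law holds with the exact constant $L=\sqrt2\,\Gamma$. The
bounds of \cite[Thm.~3]{ak} follow for all sufficiently large $n$, once the
limit of $\xi$ is changed from $1$ to $\xi_0$. The proof uses only Gaussian
integrals, basic facts about eigenvalues and elementary inequalities.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\textbf{Achievability.} Let $q\in\K$ and
$\bQ=r\,\mathrm{diag}(q_1,\dots,q_N,0,\dots,0)$. For $\bH_w\in\Sw$, the matrix
$\bH_w\bQ\bH_w^\dagger$ has at most $M$ nonzero eigenvalues $\mu_j$. They are
the nonzero eigenvalues of $\bQ^{1/2}\bH_w^\dagger\bH_w\bQ^{1/2}\preceq\bQ$. By
the min--max principle, the $j$th largest of them is at most the $j$th largest
eigenvalue of $\bQ$. Thus
\begin{equation}\label{eq:mu}
\sum_j\mu_j^2\le r^2 ,
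\end{equation}
and \eqref{eq:lpd} follows from \eqref{eq:gauss} and \eqref{eq:g}. This proves
the lower bound in \eqref{eq:cpd}.

Now let $q$ attain $\Gamma$, and draw the codebook from $\mathcal{CN}(0,\bQ)$.
The power constraint holds for large $n$. The received codeword $\bu$ has
independent coordinates $u_j\sim\mathcal{CN}(0,v_j)$, with
\[
V:=\sum_jv_j=nr\Gamma=2\delta\Gamma\sqrt n,\qquad
\sum_jv_j^2=O(1),\qquad \max_jv_j\to0 .
\]
Let $\tau=V-n^{1/3}$ and $|\Ms|=\lceil e^{V-2n^{1/3}}\rceil$. Bob outputs the
message whose received codeword $\bu'$ satisfies $\ell(\bu',\by)>\tau$, if
there is exactly one.

For the transmitted codeword, $\ell(\bu,\by)$ has mean $V$ and variance
$2V+\sum_jv_j^2=O(\sqrt n)$. By Chebyshev's inequality it fails the test with
probability $O(n^{-1/6})$. Any other codeword $\bu'$ is independent of
$(\bu,\be)$. Integrating over $\be$, then $\bu'$, then $\bu$ gives
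\[
\E\,e^{\ell(\bu',\bu+\be)}=\E\,e^{2\re(\bu^\dagger\bu')}
=\E\,e^{\sum_jv_j|u_j|^2}=\prod_j\frac1{1-v_j^2}=O(1).
\]
By Markov's inequality and the union bound, some other codeword passes with
probability $O(|\Ms|e^{-\tau})=o(1)$. Hence
$L\ge2\delta\Gamma/\sqrt{2\delta^2}=\sqrt2\,\Gamma$. \hfill$\blacksquare$

\textbf{Converse.} Fix $0<k<k'<\sqrt2\,\delta L$ and $\epsilon>0$. For all
large $n$ there is an admissible code with error probability at most $\epsilon$
and $\log|\Ms|\ge k'\sqrt n$. Let $\En$ be the energy reaching Bob over the
whole block. Lemma~\ref{lem:bob}, with $A=k\sqrt n$ and $\tau=(k+k')\sqrt n/2$,
gives
\begin{equation}\label{eq:tail}
\Pr(\En\le k\sqrt n)\le\epsilon+o(1).
\end{equation}
Since $\rho\sqrt n\to2\delta$, it follows that for every fixed $\kappa>0$,
\begin{equation}\label{eq:upper}
\E\,e^{-\kappa\rho\En}\le\epsilon+e^{-2\delta\kappa k}+o(1).
\end{equation}
On the other hand, the transmitted letters are i.i.d., and each satisfies
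\eqref{eq:w2} with $m=1$. So for large $n$,
\[
\E\,e^{-c\rho\En}\ge(1-c\Gamma r^2)^n= e^{-4c\Gamma\delta^2}+o(1).
\]
Take $\kappa=c$, let $n\to\infty$, and then let $\epsilon\downarrow0$. This
gives $k\le2\delta\Gamma$, and hence $L\le\sqrt2\,\Gamma$.

Finally, let $\bQ$ be feasible for $C_{pd}(\delta)$ and let $|S|\le M$. For
$\bH_w=\bH_S$, the nonzero $\mu_j$ are those of the principal submatrix
$\bQ_S$. By \eqref{eq:g}, $\sum_j\mu_j^2/(1+\mu_j)^2\le r^2$. In particular
$1+\mu_j\le1/(1-r)$, and therefore
\[
\sum_{i\in S}Q_{ii}^2\le\tr\bQ_S^2=\sum_j\mu_j^2\le\frac{r^2}{(1-r)^2}.
\]
Thus $\frac{1-r}{r}(Q_{ii})_{i\le N}\in\K$, and
$\log\det(\bI+\bW_b\bQ)\le\tr(\bW_b\bQ)=\sum_ib_iQ_{ii}\le r\Gamma/(1-r)$.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:gen}}\label{app:gen}
\textbf{Achievability.} Use the code of Appendix~\ref{app:main}. Relative
entropy adds over independent letters, so this code meets the constraint for
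$L_{01}$. It also meets the constraint for $L_{10}$, because \eqref{eq:mu}
gives $\D(\PP_1\|\PP_0)=\sum_j(\mu_j-\log(1+\mu_j))\le r^2/2$.
\hfill$\blacksquare$

\textbf{Converse.} Fix $k>0$ smaller than $\sqrt2\,\delta$ times the constant
in question. The derivation of \eqref{eq:tail} and \eqref{eq:upper} used only
reliability, so both remain valid. In each case below we let $n\to\infty$ and
then $\epsilon\downarrow0$. Lemma~\ref{lem:willie} is applied with $m=n$, so
that $mr^2=4\delta^2$.

(a) By Example~\ref{ex:many}, we may take $a_i=b_i/\Gamma$ in \eqref{eq:w1}.
This gives $\E e^{-\rho\En/\Gamma}\ge e^{-4\delta^2}$. Then \eqref{eq:upper}
with $\kappa=1/\Gamma$ yields $k\le2\delta\Gamma$.

(b) By \eqref{eq:w2}, and \eqref{eq:upper} with $\kappa=c$, we have
$1-\theta\le e^{-2\delta ck}$. For $\theta<1$ this gives the stated bound.

To prove finiteness for every $\delta$, let $\mathbf R$ be the leading
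$N\times N$ block of $\sum_t\bx_t\bx_t^\dagger$. The proof of \eqref{eq:w1}
works in any orthonormal basis, so
$\E e^{-\rho\mathbf h^\dagger\mathbf R\mathbf h}\ge e^{-4\delta^2}$ for every
unit vector $\mathbf h\in\mathbb C^N$. Since $\En=\sum_ib_iR_{ii}$, the largest
eigenvalue of $\mathbf R$ is at least $\En/B$. If $\mathbf v$ is a
corresponding unit eigenvector, then
$\mathbf h^\dagger\mathbf R\mathbf h\ge|\mathbf h^\dagger\mathbf v|^2\En/B$.
Choose $\mathbf h$ uniformly on the sphere, independently of the code. As
$N\ge2$, the variable $|\mathbf h^\dagger\mathbf v|^2$ has density
$(N-1)(1-s)^{N-2}\le N$ on $[0,1]$, given $\mathbf R$. Averaging over
$\mathbf h$ gives
\[
e^{-4\delta^2}\le\Pr(\En\le k\sqrt n)+\frac{NB}{\rho k\sqrt n}.
\]
By \eqref{eq:tail}, $k\le NBe^{4\delta^2}/(2\delta)$.

(c) Take $a$ and $\bH_S$ as in the proof of Lemma~\ref{lem:willie}. Put
$s_i=ra_i/(1+ra_i)\ge\rho a_i$ and $T=\sum_t\sum_{i\in S}s_i|z_{t,i}|^2$.
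Jensen's inequality, now with the two laws exchanged, gives
$\E_1T\le2\delta^2+\log\E_0e^T$. Here $\E_1T=\sum_is_i(n+\E\En_i)$ and
$\E_0e^T=\prod_i(1+ra_i)^n$. Therefore
\[
\rho\sum_ia_i\,\E\En_i\le2\delta^2+n\sum_ig(ra_i)\le4\delta^2 .
\]
Maximizing over $a$ shows that $(\rho\,\E\En_i/(4\delta^2))_{i\le N}\in\K$, so
$\rho\,\E\En\le4\delta^2\Gamma$. By convexity,
$\E e^{-\rho\En}\ge e^{-4\delta^2\Gamma}$. Then \eqref{eq:upper} with
$\kappa=1$ yields $k\le2\delta\Gamma$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{bash} B.~A. Bash, D.~Goeckel, and D.~Towsley, ``Limits of reliable
communication with low probability of detection on AWGN channels,''
\emph{IEEE J. Sel. Areas Commun.}, vol.~31, 2013.
\bibitem{ak} A.~Abdelaziz and C.~E. Koksal, ``Fundamental limits of covert
communication over MIMO AWGN channel,'' arXiv:1705.02303, 2017.
\bibitem{wwz} L.~Wang, G.~W. Wornell, and L.~Zheng, ``Fundamental limits of
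communication with low probability of detection,'' \emph{IEEE Trans. Inf.
Theory}, vol.~62, 2016.
\bibitem{bloch} M.~R. Bloch, ``Covert communication over noisy channels: A
resolvability perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{yan} S.~Yan, Y.~Cong, S.~Hanly, and X.~Zhou, ``Gaussian signalling for
covert communications,'' \emph{IEEE Trans. Wireless Commun.}, vol.~18, 2019;
arXiv:1807.00719.
\bibitem{bak} A.~Bendary, A.~Abdelaziz, and C.~E. Koksal, ``Achieving positive
covert capacity over MIMO AWGN channels,'' \emph{IEEE J. Sel. Areas Inf.
Theory}, vol.~2, 2021; arXiv:1910.13652.
\bibitem{wb} S.-Y. Wang and M.~R. Bloch, ``Covert MIMO communications under
variational distance constraint,'' \emph{IEEE Trans. Inf. Forensics Security},
vol.~16, 2021; arXiv:2102.11336.
\bibitem{lwz} C.~Liu, J.~Wang, and L.~Zhou, ``Second-order asymptotics for
covert communication over MIMO AWGN channels,'' arXiv:2612.43298.
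\bibitem{rgt} A.~R. Ramtin, D.~Goeckel, and D.~Towsley, ``Fundamental scaling
laws of covert communication in the presence of block fading,''
arXiv:2407.13898.
\bibitem{dv} M.~D. Donsker and S.~R.~S. Varadhan, ``Asymptotic evaluation of
certain Markov process expectations for large time, I,'' \emph{Comm. Pure Appl.
Math.}, vol.~28, 1975.
\bibitem{qk} C.~Qi and T.~Koch, ``The covert capacity of noncoherent
Rayleigh-fading channels under forward and reverse relative entropy
constraints,'' arXiv:2612.42295.
\bibitem{ppv} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Minimum energy to
send $k$ bits through the Gaussian channel with and without feedback,''
\emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{shannon} C.~E. Shannon, ``Certain results in coding theory for noisy
channels,'' \emph{Inform. Control}, vol.~1, 1957.
\bibitem{afs} A.~Argyriou, R.~Foygel, and N.~Srebro, ``Sparse prediction with
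the $k$-support norm,'' in \emph{Adv. Neural Inf. Process. Syst.}, vol.~25,
2012; arXiv:1204.5043.
\bibitem{fiedler} M.~Fiedler, ``Bounds for the determinant of the sum of
Hermitian matrices,'' \emph{Proc. Amer. Math. Soc.}, vol.~30, 1971.
\end{thebibliography}
\end{document}
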